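# On the Completeness of Higher-Degree Instrumental Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl's instrumental inequality is necessary for a variable to be an instrument, but it is not sufficient once that variable takes three values. This paper makes it the first of a sequence of stronger tests, graded by a degree $r$, and determines how much each test can miss. For an instrument with $n$ values, the inequalities of degree $n-1$ are necessary and sufficient, whatever the number of treatments, and no smaller degree will do. At every smaller degree we find the largest undetected violation, up to absolute constants. It decays as $e^{-\Theta(r^2/n)}$ when the outcome is unrestricted, and as $\Theta(r^{-2}\log^2 r)$ when the outcome has a fixed number of values and the instrument is unrestricted.

Key words: instrumental variables, testable implications, exogeneity, polynomial approximation.

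## 1 INTRODUCTION

Data can refute a model with unobserved variables only through the constraints that the model places on the observed ones. Two questions arise about any such constraint. Which of the model's assumptions does it use, and how badly can the model fail while the constraint holds? We study both questions for the instrumental process

$$x=g(z,u),\qquad y=h(x,u),\qquad U\text{ independent of }Z. \tag{1}$$

In a trial, $Z$ is the arm to which a subject is assigned, $X$ is the treatment taken, and $Y$ is the outcome. Call a distribution $P(x,y|z)$ *instrumental* if some process (1) generates it. Pearl [1995] proved that every discrete instrumental distribution satisfies

$$\max_x\sum_y\max_z P(x,y|z)\le 1. \tag{2}$$

Sharp tests are now available when $Z$ is binary [Kitagawa 2021, Bhadane et al. 2025, Kaido & Ponomarev 2025, Boushehrian et al. 2026]. With three arms, Bonet [2001] showed that (2) is insufficient. Kédagni and Mourifié [2020] found further inequalities, which are complete when $X$ and $Y$ are both binary. For general finite variables, Song et al. [2024] characterized the model by linear constraints on the joint law of all the potential outcomes $h(x,U)$.

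These results lie at two ends of a scale. Inequality (2) uses only the independence of $Z$ from each potential outcome taken alone [Manski 2003, Evans 2012]. The complete characterization uses independence from all of them together. The two assumptions are known to differ [Richardson & Robins 2010, Kitagawa 2021], but to our knowledge the range between them has not been analyzed.

This paper treats the whole range. We give the inequalities that follow from independence of $r$ potential outcomes at a time, find the exact $r$ at which they become sufficient, and prove matching upper and lower bounds on what they miss before that point. None of the answers depends on the number of treatments.

## 2 THE INEQUALITIES OF DEGREE $r$

Until Section 4, all observed variables are finite. The instrument has $n\ge2$ values, the outcome set $\mathcal Y$ has $m\ge2$ values, and the treatment set $\mathcal X$ has any size. Write $P_z=P(\cdot,\cdot|z)$. A *response vector* $v\in\mathcal Y^{\mathcal X}$ lists an outcome $v_x$ for each treatment.

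**Definition 1** (degree) *A function of $v$ has degree at most $r$ if it is a sum of functions that each depend on at most $r$ coordinates. The instrumental inequalities of degree $r$ are*

$$\sum_{z,x,y}P(x,y|z)\min_{v:\,v_x=y}q_z(v)\ \le\ \max_v\sum_z q_z(v), \tag{3}$$

*where each $q_z$ ranges over the functions of degree at most $r$.*

Two signed measures *agree to degree $r$* if they give the same integral to every such function. Equivalently, they have the same marginal on every set of at most $r$ coordinates.

**Definition 2** ($r$-wise exogeneity) *$P$ is $r$-wise exogenous if each arm $z$ has a joint law of $(X,V)$ under which $(X,V_X)\sim P_z$, and the resulting laws $\pi_z$ of $V$ agree to degree $r$.*

$P$ is instrumental exactly when the $\pi_z$ can be chosen equal. In one direction, take $V=h(\cdot,U)$. In the other, let $U$ consist of $V$ and one treatment for each arm, drawn conditionally on $V$.

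We measure violations in total variation:

$$\delta(P)=\min_{Q\text{ instrumental}}\ \max_z\|P_z-Q_z\|_{TV}.$$

Let $\Delta_r(n,m)$ be the supremum of $\delta(P)$ over all finite $\mathcal X$ and all $P$ that satisfy the inequalities of degree $r$. Put $\phi(s)=(6+4\ln^2 s)/s$.

**Theorem 1**

*(i) Every instrumental distribution satisfies (3). The inequalities of degree 1 are together equivalent to (2).*

*(ii) The inequalities of degree $n-1$ are necessary and sufficient for $P$ to be instrumental. No smaller degree is sufficient for all $\mathcal X$, even when $Y$ is binary.*

*(iii) There is an absolute constant $\alpha>0$ such that, for $1\le r\le n-2$,*

$$\alpha\min\Big\{\phi\big(\tfrac{r^2}{m}\big),\ e^{-r^2/(\alpha n)}\Big\}\ \le\ \Delta_r(n,m)\ \le\ \min\Big\{\phi\big(\tfrac{r^2}{m}\big),\ 6e^{-r^2/(16n)}\Big\}. \tag{4}$$

The equivalence in (i) restates the known meaning of (2). Parts (ii), for $n\ge3$, and (iii) are the new results. We begin with two standard duality arguments.

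**Lemma 1** *$P$ satisfies the inequalities of degree $r$ iff it is $r$-wise exogenous.*

**Proof** Let $\Pi_z$ be the compact convex set of laws of $V$ that can be joined with some $X$ so that $(X,V_X)\sim P_z$. The left side of (3) equals $\sum_z\min_{\pi\in\Pi_z}E_\pi q_z$. Under $r$-wise exogeneity, this is at most $\sum_zE_{\pi_z}q_z=E_{\pi_1}\sum_zq_z$, which gives (3).

Conversely, view laws as linear functionals on the functions of degree at most $r$. If $P$ is not $r$-wise exogenous, then $\prod_z\Pi_z$ is disjoint from the compact convex set of tuples $(\pi,\dots,\pi)$. A strictly separating functional is a tuple $(q_z)$ that violates (3). □

A *score* is an array $c$ with $0\le c_z(x,y)\le w_z$ for some probability vector $w$. Define

$$\langle c,P\rangle=\sum_{z,x,y}c_z(x,y)P(x,y|z),\qquad f_z(v)=\max_x c_z(x,v_x),\qquad W(c)=\max_v\sum_zf_z(v).$$

**Lemma 2** *$\delta(P)=\max_c\,[\langle c,P\rangle-W(c)]$, where $c$ ranges over scores.*

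**Proof** We have $\max_z\|P_z-Q_z\|_{TV}=\max_c\langle c,P-Q\rangle$. The scores and the instrumental distributions both form compact convex sets, so the minimax theorem applies. The maximum of $\langle c,Q\rangle$ over instrumental $Q$ is $W(c)$. □

The next lemma removes the dependence on the number of treatments.

**Lemma 3** *The maximum in Lemma 2 is attained by a score in which each $c_z$ vanishes outside a set of at most $n-1$ treatments.*

**Proof** We may assume $|\mathcal X|\ge n$. Take a maximizing score and fix $z$. Rank the treatments by $\max_yc_z(x,y)$, and let $t$ be the $n$th largest value.

Replacing $c_z$ by $\max(c_z,t)$ does not decrease $\langle c,P\rangle$. It does not increase $W(c)$ either. To see this, suppose $f_z(v)<t$, and choose one maximizing treatment for each of the other $n-1$ arms. One of the top $n$ treatments of arm $z$ has not been chosen. By changing $v$ there, we raise the original $f_z$ to at least $t$ and lower no other $f_{z'}$.

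Now subtract $t$ from the new $c_z$, which lowers both $\langle c,P\rangle$ and $W(c)$ by $t$. The result is $(c_z-t)^+$, which lies in $[0,w_z]$ and has the required support. Repeat for each arm. □

A *clause* is a set $C\subseteq\mathcal X\times\mathcal Y$, and its *width* is the number of treatments occurring in it. A vector $v$ *misses* $C$ if $(x,v_x)\notin C$ for all $x$. We write $\overline C$ for the set of such vectors.

The following bound on approximate inclusion–exclusion is known up to its constants [Linial & Nisan 1990, Kahn et al. 1996, Buhrman et al. 1999, Sherstov 2020]. We include a short proof.

**Lemma 4** *If the laws $\pi,\pi'$ agree to degree $r$ and $C$ has width $k\ge1$, then $|\pi(\overline C)-\pi'(\overline C)|\le6e^{-r^2/(16k)}$. The difference is zero if $k\le r$.*

**Proof** The last claim is immediate, so let $k>r$. Put $d=\lfloor r^2/(16k)\rfloor$. The bound is trivial if $d=0$. Otherwise let $j=\lceil e\sqrt{k/d}\rceil\le4\sqrt{k/d}$. With $T_j$ the Chebyshev polynomial, define

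$$F(u)=\frac{k\,[1-T_j(1-2u/k)]}{2j^2u},\qquad p(u)=F(u)^d\prod_{i=1}^d\Big(1-\frac ui\Big).$$

Here $F$ is a polynomial of degree $j-1$, with $F(0)=1$ and $0\le F(u)\le d/(e^2u)$ on $(0,k]$. Thus $p(0)=1$ and $\deg p=dj\le r$. For $u=1,\dots,k$,

$$|p(u)|\le\Big(\frac d{e^2u}\Big)^d\binom{u-1}d\le e^{-d}.$$

Let $N(v)$ count the $x$ with $(x,v_x)\in C$. Then $p(N)$ has degree at most $r$ and is within $e^{-d}$ of the indicator of $\overline C$. The difference is therefore at most $2e^{-d}\le6e^{-r^2/(16k)}$. □

**Proof of Theorem 1**

*Part (i).* Necessity follows from Lemma 1. If $V_x$ has the same law $\mu_x$ in every arm, then $P(x,y|z)\le\mu_x(y)$, which gives (2).

Conversely, (2) lets us choose laws $\mu_x\ge\max_zP(x,\cdot|z)$. In arm $z$, draw $(X,Y)\sim P_z$ and set $V_X=Y$. Draw every other $V_x$ from the normalization of $\mu_x-P(x,\cdot|z)$. Then $V_x\sim\mu_x$ in every arm.

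*Sufficiency in (ii) and the upper bounds in (iii).* Let $P$ be $r$-wise exogenous, with laws $\pi_z$. For a score $c$, let $C_{z,t}=\{(x,y):c_z(x,y)>t\}$. We have $\langle c,P\rangle\le\sum_zE_{\pi_z}f_z$, and $W(c)\ge\sum_zE_\rho f_z$ for every law $\rho$. Hence

$$\langle c,P\rangle-W(c)\le\sum_z\int_0^{w_z}\big[\rho(\overline C_{z,t})-\pi_z(\overline C_{z,t})\big]\,dt. \tag{5}$$

Empty clauses contribute nothing.

First take $\rho=\pi_1$ and the score of Lemma 3. Every clause in (5) has width at most $n-1$. Lemma 4 gives $\delta(P)\le6e^{-r^2/(16n)}$, and it gives $\delta(P)=0$ if $r\ge n-1$.

Next put $s=r^2/m$. We may assume $\phi(s)<1$, so that $s>1$ and $\epsilon=4\ln^2s/s<1$. Obtain $\rho$ from $\pi_1$ by replacing each coordinate, independently with probability $\epsilon$, by a uniformly chosen outcome.

Let $C$ have width $k\ge1$. A vector that does not miss $C$ comes to miss it with probability at most $\epsilon$. A vector that misses $C$ still misses it with probability at most $e^{-\epsilon k/m}$. By Lemma 4 and the inequality of arithmetic and geometric means,

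$$\rho(\overline C)-\pi_z(\overline C)\le\epsilon+6\exp\Big(-\frac{r^2}{16k}-\frac{\epsilon k}m\Big)\le\epsilon+6e^{-\sqrt{s\epsilon}/2}=\phi(s).$$

Now (5) gives $\delta(P)\le\phi(s)$.

*Optimality in (ii).* Suppose we are given clauses $C_z$, a probability vector $w$, and laws $\pi_z$ that agree to degree $r$. In arm $z$, draw $V\sim\pi_z$ and choose $X$ so that $(X,V_X)\in C_z$ whenever possible. The resulting $P$ is $r$-wise exogenous. Lemma 2 with $c_z=w_z1_{C_z}$ gives

$$\delta(P)\ge\min_v\sum_zw_z1[v\in\overline C_z]-\sum_zw_z\pi_z(\overline C_z). \tag{6}$$

Take $k$ treatments, a binary outcome, and $k+1$ arms with clauses

$$C_0=\{(1,1),\dots,(k,1)\},\qquad C_i=\{(1,1),\dots,(i-1,1),(i,0)\}\quad(1\le i\le k). \tag{7}$$

The zero vector misses only $C_0$. A vector whose first 1 is in position $i$ misses only $C_i$.

Let $\pi_1,\dots,\pi_k$ be uniform on $\{0,1\}^k$, and let $\pi_0$ be uniform on the vectors of odd parity. These laws agree to degree $k-1$, and $\sum_i\pi_i(\overline C_i)=1-2^{-k}$. With equal weights, (6) gives $\delta(P)\ge2^{-k}/(k+1)\ge4^{-k}$.

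Duplicating an arm or adding an unused outcome preserves $\delta(P)$ and $r$-wise exogeneity, so $\Delta_r$ is nondecreasing in $n$ and $m$. Taking $k=r+1$, we obtain

$$\Delta_r(n,m)\ge4^{-(r+1)}\qquad(r\le n-2). \tag{8}$$

This completes (ii). The lower bound in (iii) is proved in the Appendix. □

## 3 INTERPRETATION AND APPLICATIONS

Theorem 1 identifies how much of the exogeneity assumption is open to refutation. With two arms, the data can only contradict independence from a single potential outcome, which recovers the sufficiency of (2). With three arms, they can only contradict independence from pairs, even if the trial offers a thousand treatments.

Each further arm exposes exactly one more degree. Indeed, the clauses (7) yield the inequality

$$\sum_{i=0}^kP\big((X,Y)\in C_i\mid Z=i\big)\le k,$$

which follows from those of degree $k$ but not from those of lower degree. For $k=2$ it is Bonet's inequality.

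Approximate completeness comes much sooner. When the outcome may have any number of values, (4) places the transition at $r\asymp\sqrt n$. Far below this degree, violations of constant size can pass every test. Far above it, only vanishing violations can. When the number of outcomes is fixed, the degree needed for a given accuracy does not grow with the instrument at all. For a binary outcome, for example,

$$\sup_n\Delta_r(n,2)=\Theta\big(r^{-2}\log^2r\big)\qquad(r\to\infty).$$

Lemma 3 also shortens the test of Song et al. [2024]. In our notation, they show that $P$ is instrumental iff some law $\pi$ satisfies $P_z(C)\le1-\pi(\overline C)$ for every arm and every clause.

**Corollary 1** *$P$ is instrumental iff some $\pi$ satisfies these constraints for the clauses of width at most $n-1$.*

**Proof** Necessity is clear. For sufficiency, take the score of Lemma 3 and integrate the constraints for $C_{z,t}$ over $t$. This gives $\langle c,P\rangle\le E_\pi\sum_zf_z\le W(c)$, so $\delta(P)=0$. □

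For fixed $n$ and $m$, the number of these constraints falls from exponential to polynomial in $|\mathcal X|$. The same argument applies to bounds on causal effects.

**Corollary 2** *Let $T$ be a set of $k$ treatments and let $r\ge n-1+k$. The laws of $(V_x)_{x\in T}$ compatible with $P$ are the same under $r$-wise exogeneity as under (1).*

**Proof** Suppose a law is compatible under the first assumption only. Separation from the compact convex set generated by (1) gives an array $c$ and a function $\psi$ of the coordinates in $T$ with

$$\langle c,P\rangle+E_{\pi_1}\psi>\max_v\Big[\psi(v)+\sum_zf_z(v)\Big].$$

By adding constants, we may assume $c\ge0$. Repeat the proof of Lemma 3 with the top $n+k$ treatments, so that the altered coordinate can also be chosen outside $T$. The strict inequality persists, and each $f_z$ now has degree at most $n-1+k$. Its left side is then at most $E_{\pi_1}[\psi+\sum_zf_z]$, a contradiction. □

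## 4 PASSING TO THE CONTINUUM

Each upper bound in (4) ignores the sizes of two of the three variables, and this allows a passage to infinite ranges. Definition 2 carries over unchanged.

**Theorem 2** *Let $P$ be $r$-wise exogenous. There is an instrumental $Q$ with $\|P_z-Q_z\|_{TV}\le\epsilon$ for all $z$ in each of the following cases.*

*(a) $Z$ has $n$ values, $X$ is countable, and $Y$ is standard Borel. Here $\epsilon=6e^{-r^2/(16n)}$, or $\epsilon=0$ if $r\ge n-1$.*

*(b) $Z$ is arbitrary, $X$ is finite, and $Y$ has $m$ values. Here $\epsilon=\phi(r^2/m)$.*

**Proof** (a) Take $\mathcal X\subseteq\mathbb N$ and $\mathcal Y\subseteq[0,1]$. Form $P^k$ by rounding outcomes down to multiples of $1/k$ and merging all treatments above $k$ into one treatment with outcome 0. It is $r$-wise exogenous, so Theorem 1 gives an instrumental process within $\epsilon$ of it.

In each arm, couple the output of this process maximally with a pair $(X_z,Y_z)\sim P^k_z$, and let $I_z$ indicate agreement. Then $\Pr(I_z=1)\ge1-\epsilon$, and

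$$I_z=I_{z'}=1,\quad X_z=X_{z'}\quad\Longrightarrow\quad Y_z=Y_{z'}.$$

This condition defines a closed set, and the laws of $(X_z,Y_z,I_z)_z$ are tight. Both properties therefore pass to a weak limit point, in which $(X_z,Y_z)\sim P_z$.

Let $U$ be the limit vector and put $g(z,U)=X_z$. Put $h(x,U)=Y_z$ if some $z$ has $X_z=x$ and $I_z=1$, and give $h$ a fixed value otherwise. This process is within $\epsilon$ of $P$ in every arm.

(b) For each $z$, consider the laws $\pi$ of $V$ that can be joined with some $X$ so that the law of $(X,V_X)$ is within $\epsilon$ of $P_z$. They form a closed subset of a simplex. Any finitely many of these subsets intersect, by Theorem 1, so some $\pi$ lies in all of them.

For each $z$, choose the admissible joint law with marginal $\pi$ that has least Euclidean norm. This choice is a Borel function of $P_z$. Let $U$ consist of $V\sim\pi$ and an independent uniform variable, which is used to draw $X$ given $V$ and $z$. □

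For nonatomic treatments, the model has no testable implications [Gunsilius 2021].

**Pending questions**

1. What are the sharp constants in (4)? We have not tried to optimize them, and our $\alpha$ is very small.
2. The right side of (3) is a maximum over all response vectors, so low degree does not by itself give a fast algorithm. For which designs can it be evaluated efficiently?

## APPENDIX: THE LARGEST UNDETECTED VIOLATIONS

We prove the lower bound in (4). The example behind (8) hides the parity of $k$ bits from functions of degree $k-1$. We hide it from much higher degrees by storing each bit at a random place in a large pool of treatments and adding a rare correction. The link between such indistinguishability and polynomial approximation is developed in [Bogdanov et al. 2016], and witnesses with light tails are used in [Bun & Thaler 2017].

Identify binary response vectors with sets $S\subseteq\mathcal X$. Put $R=10^5r$ and $s=r^2/m$.

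### Hiding a parity

Take $2d$ disjoint pools $B_{j,0},B_{j,1}$, $1\le j\le d$, of $L$ treatments each. For $b\in\{0,1\}^d$, let $\beta_b$ be the law of a set consisting of one independent uniform element from each pool $B_{j,b_j}$. Let $\beta^+$ and $\beta^-$ be the averages of $\beta_b$ over even and odd $b$, and let $\beta=(\beta^++\beta^-)/2$.

**Lemma 5** *Let $d\ge2$, $L\ge\max\{2,(R/d)^2\}$ and $\eta=10^{-3d}$. There is a signed measure $\tau$ that agrees with $\beta^+-\beta^-$ to degree $r$, such that $|\tau|$ has total mass at most $\eta$ and $|\tau|\{S\ni x\}\le\eta/L$ for every $x$.*

**Proof** We use two classical facts about a polynomial $G$ of degree at most $r$ [Rivlin 1990].

- *V. Markov's inequality.* For $i\ge1$, the coefficient of $\theta^i$ has absolute value at most $\frac{(2r)^{2i}}{(2i)!}\max_{[0,1]}|G|\le(er/i)^{2i}\max_{[0,1]}|G|$.
- *Chebyshev's growth bound.* If $|G|\le1$ on $[-1,1]$, then $|G|\le T_r(1+u)\le e^{r\sqrt{2u}}$ on $[-1-u,1+u]$.

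Let $p$ have degree at most $r$, with $|p(\theta)|\le1+L\theta$ on $[0,1]$. Then $G(\theta)=(p(\theta)-p(0))/\theta$ is bounded by $3L$ on $[1/L,1]$. By the growth bound, it is bounded by $3Le^{3r/\sqrt L}$ on $[0,1]$. Since $r/\sqrt L\le10^{-5}d$, the coefficient $p_d$ of $\theta^d$ satisfies

$$L^{-d}|p_d|\le3e^{3r/\sqrt L}\Big(\frac{er}{(d-1)\sqrt L}\Big)^{2d-2}\le3\cdot10^{-4d}\le\frac\eta2.$$

So the functional $p\mapsto L^{-d}p_d$ has norm at most $\eta/2$ with respect to $\max_{[0,1]}|p(\theta)|/(1+L\theta)$. By finite-dimensional duality, there is a finitely supported signed measure $\lambda$ on $[0,1]$ with

$$\int\theta^i\,d\lambda=L^{-d}1[i=d]\quad(0\le i\le r),\qquad\int(1+L\theta)\,d|\lambda|\le\frac\eta2.$$

Let $\tau_{b,\theta}$ be the law that includes each element of $\bigcup_jB_{j,b_j}$ independently with probability $\theta$. Set

$$\tau=2^{1-d}\sum_b(-1)^{|b|}\int\tau_{b,\theta}\,d\lambda(\theta).$$

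The two size bounds follow from the bound on $\lambda$.

It remains to compare $\tau$ with $\beta^+-\beta^-$ on the events $\{A\subseteq S\}$ with $|A|\le r$, whose indicators span the functions of degree at most $r$. If $A$ avoids both pools of some $j$, both measures give zero, by cancellation over $b_j$. If $A$ meets both pools of some $j$, every term is zero. Otherwise only one $b$ contributes, and

$$\beta_b\{A\subseteq S\}=L^{-d}1[|A|=d]=\int\theta^{|A|}d\lambda.\qquad\square$$

### Sharing treatments among outcomes

A *design* consists of $K$ treatments, subsets $D_1,\dots,D_J$ of them, a penalty $\omega>0$, and laws $\mu,\mu_1,\dots,\mu_J$ of $S$ that agree to degree $r$. Its *loss* and its *gain* are

$$\ell(S)=|S|+\omega\,\#\{j:S\cap D_j=\emptyset\},$$

$$\gamma=\min_S\ell(S)-E_\mu|S|-\omega\sum_j\mu_j\{S\cap D_j=\emptyset\}.$$

**Lemma 6** *If $\mu\{S\ni x\}\le p$ for all $x$, then for every integer $t\ge1$,*

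$$\Delta_r(K+tJ,\ t+1)\ge\frac{t\,[\gamma-(t-1)p\omega J]}{K+t\omega J}.$$

**Proof** Use the outcomes $0,\dots,t$. Given independent sets $S_1,\dots,S_t$, let $V_x$ be the least $i$ with $x\in S_i$, or 0 if there is none. There are two kinds of arm.

- Arm $x$ has clause $\{(x,0)\}$ and weight 1. All the $S_i$ have law $\mu$.
- Arm $(i,j)$ has clause $D_j\times\{i\}$ and weight $\omega$. Here $S_i\sim\mu_j$, and the other sets have law $\mu$.

The laws of $V$ agree to degree $r$, because $V$ is computed coordinate by coordinate.

Any $v$ misses clauses of total weight $\sum_{i=1}^t\ell(\{x:v_x=i\})\ge t\min\ell$. The miss probabilities of the arms $x$ sum to at most $tE_\mu|S|$. Arm $(i,j)$ misses only if $S_i\cap D_j$ is empty or its first element belongs to another set. The latter event has probability at most $(t-1)p$. Normalize the weights and apply (6). □

### The exponential regime

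Let $d=\max\{2,\lceil10R^2/n\rceil\}$. If $d>r$, then (8) gives $\Delta_r(n,m)\ge4^{-d}$.

Otherwise take the pools of Lemma 5 with $L=\lceil(R/d)^2\rceil\le2(R/d)^2$. Let $K=2dL$, $\omega=1$ and $J=2d+1$. The subsets are the $d$ unions $B_{j,0}\cup B_{j,1}$, together with

$$D_i=\bigcup_{(j,y)\in C_i}B_{j,y}\qquad(0\le i\le d),$$

where the $C_i$ are the clauses (7) with $k=d$.

We have $\min\ell\ge d+1$. Indeed, $|S|$ plus the number of unions that $S$ avoids is at least $d$. If equality holds, $S$ has at most one element in each union, so it lies in $\bigcup_jB_{j,b_j}$ for some $b$. This $b$ misses some $C_i$, so $S$ avoids $D_i$.

Attach the law $\mu_0\propto\beta^-+\tau/2+|\tau|$ to $D_0$, and attach $\mu\propto\beta+|\tau|$ to every other subset. Both measures are nonnegative. By Lemma 5 they agree to degree $r$, and their common normalizer is at least 1. We may take $p=1/L$.

Under $\beta$, the set $S$ has $d$ elements and meets every union, and its probabilities of avoiding $D_1,\dots,D_d$ sum to $1-2^{-d}$. Under $\beta^-$ it always meets $D_0$. The corrections add at most $2d\eta$ to $E|S|$ and at most $2\eta$ to each avoidance probability. Hence

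$$\gamma\ge2^{-d}-(6d+2)\eta\ge2^{-d-1}.$$

Choose $t=\min\{m-1,\lceil L/16^d\rceil\}$. Then $(t-1)pJ\le2^{-d-2}$ and $K+tJ\le5dL\le n$. Since $2L\le R^2$, Lemma 6 gives

$$\Delta_r(n,m)\ge\frac{2^{-d}\,t}{20dL}\ge\frac{32^{-d}}{20d}\min\Big\{1,\frac m{R^2}\Big\}.$$

In both cases $d\le2+10R^2/n$. Therefore, for an absolute constant $\alpha_1>0$,

$$\Delta_r(n,m)\ge\alpha_1\min\{1,1/s\}\,e^{-r^2/(\alpha_1n)}. \tag{9}$$

### The polynomial regime

Suppose $s\ge4\cdot16^3$. Now let $d$ be the largest integer with $16^{d+1}d^2\le s$, so that $d\ge2$ and $d\asymp\ln s$. Let $L$ be the least multiple of $2^{4d-1}$ that is at least $(R/d)^2$. Then

$$16^{d+1}m\le L\le2(R/d)^2.$$

We use the standard integrality-gap example for set cover [Vazirani 2001]. Take $d$ groups of $2L$ treatments, so that $K=2dL$. In each group, label the treatments by the vectors of $\mathbb F_2^{4d}$, using every vector equally often. For $a\ne0$, let $D_a$ contain the treatments whose label has inner product 1 with $a$. It consists of $d$ parts of size $L$, one in each group.

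Here $J=16^d-1$, and we set $\omega=4d$. Any set of fewer than $4d$ labels is orthogonal to some $a\neq0$, so $\min\ell\ge4d$.

Let $\nu$ include each treatment independently with probability $1/(L+1)$. A part of size $L$ is then as likely to contain exactly one element of $S$ as none. Let $E_a$ be the event that every part of $D_a$ contains at most one element.

Treat the parts of $D_a$ as the pools $B_{j,1}$ of Lemma 5, add fictitious pools $B_{j,0}$, and let a tilde denote the marginal on $D_a$. Given $E_a$, the set $S\cap D_a$ has law $\tilde\beta$ and is independent of $S\setminus D_a$. Form $\nu_a$ from $\nu$ by replacing this conditional law with $\tilde\beta^-$. Under $\nu_a$, the set $S$ always meets $D_a$.

Let $\tau_a$ be the product of $\frac12\nu(E_a)\tilde\tau$ with the marginal of $\nu$ outside $D_a$. By Lemma 5, $\nu_a+\tau_a$ agrees with $\nu$ to degree $r$. The measure $\kappa=\sum_a|\tau_a|$ has total mass at most $\xi=16^d\eta$, and $\kappa\{S\ni x\}\le\xi/L$ for every $x$. Define

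$$\mu\propto\nu+\kappa,\qquad\mu_a\propto\nu_a+\tau_a+\kappa.$$

These laws agree to degree $r$ and have a common normalizer of at least 1. We may take $p=2/L$, and

$$\gamma\ge4d-2d(1+\xi)-4d\cdot16^d\cdot2\xi\ge2d-10d\,(0.256)^d\ge d.$$

Choose $t=m-1$. Then $t\omega J\le dL/4$, so $(t-1)p\omega J\le d/2$ and $K+tJ\le K+t\omega J\le3dL\le6R^2/d$. For an absolute constant $\alpha_2>0$, Lemma 6 gives

$$\Delta_r(n,m)\ge\frac t{6L}\ge\frac{md^2}{24R^2}\ge\alpha_2\,\phi(s)\qquad\text{whenever }n\ge6R^2/d. \tag{10}$$

### Combining the regimes

If $s<4\cdot16^3$, then (9) gives the lower bound in (4). For larger $s$, take $d$ as in the polynomial regime. If $n\ge6R^2/d$, use (10). Otherwise $r^2/n>d/(6\cdot10^{10})$, so $\ln s$ is at most an absolute constant times $r^2/n$. The factor $1/s$ in (9) can then be absorbed into the exponential. This completes the proof of Theorem 1. □
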